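\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\fb}{\mathsf{fb}}
\newcommand{\Cfb}{\mathcal C^{\mathsf{fb}}}
\newcommand{\Cno}{\mathcal C^{\mathsf{wo\text{-}fb}}}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}

\title{On the Feedback Capacity of Gaussian Broadcast Channels with Two Multicast Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a two-user Gaussian broadcast channel with independent noises, feedback can fail to enlarge the capacity region if it is noisy or partial. We ask whether it can also fail when the sender sees every output without noise. We show that it can, once each message has several listeners. In our model two messages go to two groups of receivers, and feedback is passive, over Gaussian or noiseless links. All noises are independent, and the forward noise variance is constant within each group and differs between the groups. Noiseless feedback from all receivers always enlarges the region if either group has a single member. If both have at least two members, it leaves the region unchanged at every power, provided that the two variances are far enough apart. The same holds for any fixed pair of distinct variances when both groups are large enough. When the stronger group has a single member, we find the exact condition for enlargement, for any number of weak receivers and any feedback noise variances. For general groups we give a necessary condition and a sufficient condition, which approach each other as the stronger group grows.
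\end{abstract}

\section{Introduction}

Shannon showed that the capacity of a memoryless point-to-point channel is the same with and without feedback~\cite{Shannon56}. El~Gamal extended this to physically degraded broadcast channels, both discrete~\cite{Gamal78} and Gaussian~\cite{Gamal81}. A Gaussian broadcast channel (GBC) with independent noises behaves differently. Ozarow and Leung~\cite{OL84} found that noiseless feedback from its two receivers enlarges the capacity region. Gains were later obtained with feedback from one receiver~\cite{Bhaskaran08}, with noisy feedback~\cite{VP13}, and with rate-limited feedback~\cite{WW16}.

Pillai and Prabhakaran~\cite{PP15} found a limit to these gains. Passive feedback from the stronger receiver is useless if the noise on the feedback link exceeds a threshold. They also showed that noise on the link is not essential: perfect feedback from one of two receive antennas can be useless too. Ravi, Pillai, Prabhakaran and Wigger~\cite{RPPW21} then settled the two-user problem with independent noises. For forward noise variances $\sigma_1^2\le\sigma_2^2$ and feedback noise variances $\sigma_{\fb,1}^2,\sigma_{\fb,2}^2$, the region is unchanged if and only if
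\begin{equation}\label{eq:ravi}
\frac{\sigma_2^2}{\sigma_1^2}\ge\Big(1+\frac{\sigma_1^2}{\sigma_{\fb,1}^2}\Big)\Big(1+\frac{\sigma_2^2}{\sigma_{\fb,2}^2}\Big).
\end{equation}
In the negative results of \cite{PP15} and \cite{RPPW21}, part of the forward noise is hidden from the sender, and the proofs use that part to set up a degradation between the receivers.

This paper asks whether anything has to be hidden. Can \emph{complete and noiseless} feedback be useless on a two-message GBC with independent noises? We keep the two messages and the two distinct noise levels, and let each message be wanted by a group of receivers. Without feedback, the group sizes have no effect on the capacity region. With complete noiseless feedback, we show that the answer is yes, for suitable noise levels, precisely when each group has at least two members. For example, with nine receivers per group and $\sigma_2^2\ge2\sigma_1^2$, such feedback gives no gain at any power. This cannot be deduced by discarding receivers, since every strong--weak pair on its own does gain. When there is one strong receiver, we obtain the exact threshold for any number of weak receivers, and \eqref{eq:ravi} is a special case. With several strong receivers that all feed back, our conditions leave a gap, which vanishes as their number grows.

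The underlying effect is that a signal built from one receiver's noise disturbs the other members of its group. Wu, Minero and Wigger~\cite{WMW14} observed this for a single common message. There it makes linear feedback schemes with a message point suboptimal, although capacity itself does not depend on feedback. We need a bound on this disturbance that holds for every code. We obtain it by measuring how much a receiver's \emph{future} outputs reveal about the present noises. The tools are the sum identity of Csisz\'ar and K\"orner~\cite{CK78}, auxiliary receivers in the spirit of Gohari and Nair~\cite{GN22}, the entropy power inequality (EPI), and Borell's reverse hypercontractivity~\cite{Borell82}. The last of these was brought into converse proofs, for second-order bounds, by Liu, van Handel and Verd\'u~\cite{LHV19}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:one} develops the converse method and proves the exact threshold for one strong receiver. Section~\ref{sec:many} treats several strong receivers, including complete noiseless feedback. Section~\ref{sec:conc} states what remains open.

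\section{System Model}\label{sec:model}

The receivers form two disjoint groups $\K_1$ and $\K_2$, of sizes $K_1,K_2\ge1$. At time $i$, receiver $j\in\K_m$ observes
\[
Y_{j,i}=X_i+Z_{j,i},\qquad Z_{j,i}\sim\mathcal N(0,\sigma_m^2).
\]
Throughout, $0<\sigma_1^2<\sigma_2^2$, and we call the receivers in $\K_1$ strong and those in $\K_2$ weak. After time $i$ the sender obtains $Y_{j,i}+Z_{\fb,j,i}$, where $Z_{\fb,j,i}\sim\mathcal N(0,\sigma_{\fb,j}^2)$. We allow $\sigma_{\fb,j}^2=0$, a noiseless link, and $\sigma_{\fb,j}^2=\infty$, an absent link. All noises are independent across links and across time, and independent of the messages.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$ in nats. Every receiver in $\K_m$ must decode $W_m$ from its own $n$ outputs. The sender can subtract its own signal from the feedback, so with $W=(W_1,W_2)$ we may write
\[
X_i=g_i(W,S^{i-1}),\qquad S_i=(S_{j,i})_j,\qquad S_{j,i}=Z_{j,i}+Z_{\fb,j,i}.
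\]
For an absent link we set $S_{j,i}=0$. The power constraint is $\sum_{i=1}^n\E X_i^2\le nP$, with $P>0$.

\begin{defn}
The region $\Cfb$ is the closure of the set of pairs $(R_1,R_2)$ for which some sequence of codes makes the probability that any receiver errs tend to zero.
\end{defn}

Without feedback, a code has the same error probability at all members of a group. The no-feedback region $\Cno\subseteq\Cfb$ is therefore the usual two-user region~\cite{GK11}. It is the union over $q\in[0,P]$ of the rate pairs with
\[
R_1\le C_1(q)=\frac12\log\Big(1+\frac q{\sigma_1^2}\Big),\qquad
R_2\le C_2(q)=\frac12\log\frac{P+\sigma_2^2}{q+\sigma_2^2}.
\]

Our conditions involve the feedback links only through the \emph{effective group sizes}
\[
\kappa_m=\sum_{j\in\K_m}\frac1{\eta_j},\qquad\text{where }\ \eta_j=\frac{\sigma_m^2}{\sigma_m^2+\sigma_{\fb,j}^2}\ \text{ for } j\in\K_m .
\]
Thus $\kappa_m=K_m$ if all links of the group are noiseless, and $\kappa_m=\infty$ if one of them is absent.

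\section{The Threshold with One Strong Receiver}\label{sec:one}

\begin{theorem}\label{thm:one}
Fix any $P>0$. For all group sizes, $\Cfb=\Cno$ requires
\begin{equation}\label{eq:main}
\frac{\sigma_1^2}{\sigma_2^2}\le\Big(1-\frac1{\kappa_1}\Big)\Big(1-\frac1{\kappa_2}\Big).
\end{equation}
If $K_1=1$, or if some strong receiver has no feedback link, then \eqref{eq:main} is also sufficient.
\end{theorem}

For $K_1=K_2=1$, condition \eqref{eq:main} is \eqref{eq:ravi}. For $K_1=1$ and $\kappa_2=\infty$, it is the threshold of \cite{PP15} for independent noises. That threshold is therefore also the limit, as $K_2\to\infty$, of the threshold when all weak receivers feed back perfectly. As another example, take one strong receiver with no link and two weak receivers with noiseless links. Then feedback is useless exactly when $\sigma_2^2\ge2\sigma_1^2$.

In all proofs we scale the channel so that
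\[
\sigma_1^2=1,\qquad \sigma_2^2=N>1 .
\]
The indices $k$ and $l$ range over $\K_1$ and $\K_2$, respectively. For $j\in\K_m$, put $w_j=1/(\eta_j\kappa_m)$ if $\kappa_m<\infty$. If $\kappa_m=\infty$, give weight $1$ to one member without a link and weight $0$ to the others. In both cases the weights of a group sum to one, and $w_j\eta_j\le1/\kappa_m$. We write $\av{\,\cdot\,}$ for the average over $(k,l)$ with weights $w_kw_l$.

\subsection{Comparing two observers}

Fix a code of length $n$. An \emph{observer} $A$ is a sequence $A_i=X_i+Z_{A,i}$ whose noise $Z_A$ has one of the forms $Z_j$, $Z_j+G$ or $G$. Here $G$ is an auxiliary i.i.d.\ zero-mean Gaussian process, independent of everything else. The \emph{level} of $A$ is $\Var(Z_{A,i})>0$. The symbol $G_a$ always denotes a fresh $\mathcal N(0,a)$ variable.

Let $\Omega_i$ consist of $W$ and all noises, real and auxiliary, before time $i$. It determines $X_i$ and is independent of the noises from time $i$ onwards. For an observer $B$, a number $a>0$ and $\omega\in\{W_2,W\}$, define
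\[
H_a(B|\omega)=\sum_{i=1}^n h(X_i+G_a\,|\,\omega,B^{i-1}).
\]
If $A$ has level $a$, then $H_a(A|\omega)=h(A^n|\omega)$. Write $T_i=(A_{i+1},\dots,A_n)$ for the future of $A$. The \emph{disturbance} at $A$, and the \emph{leakage} of a noise process $V$ to $A$, are
\[
\Pi(A)=h(A^n|W)-\frac n2\log2\pi ea,\qquad
\lambda_A(V)=\sum_{i=1}^n I(T_i;V_i|\Omega_i).
\]
We also put
\[
\Lambda_m(A)=\sum_{j\in\K_m}\lambda_A(S_j),\qquad \bar\Pi=\av{\Pi(Y_k)}.
\]
These quantities are finite. Indeed, the entropy of $T_i$ given any function of $\Omega_{i+1}$ is at least $\frac{n-i}2\log2\pi ea$, and the power constraint bounds it from above.

We use the conditional EPI~\cite{GK11} in a linearized form. For a scalar $V$ and any $v>0$, $d\ge0$,
\begin{equation}\label{eq:epi}
(v+d)\Big[h(V+G_d|U)-\tfrac12\log2\pi e(v+d)\Big]\ge v\Big[h(V|U)-\tfrac12\log2\pi ev\Big].
\end{equation}
To see this, call the left and right brackets $y$ and $x$. The EPI says $(v+d)e^{2y}\ge ve^{2x}+d$, and convexity of the exponential gives $ve^{2x}+d\ge(v+d)e^{2xv/(v+d)}$. Taking $V=X_i+G_a$ and $v=q+a$ in \eqref{eq:epi} shows that, for each $q\ge0$,
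\begin{equation}\label{eq:mono}
(q+a)\Big[H_a(B|\omega)-\frac n2\log2\pi e(q+a)\Big]\quad\text{is nondecreasing in }a>0 .
\end{equation}

\begin{lemma}\label{lem:leak}
For every observer $A$,
\begin{equation}\label{eq:pi}
\Pi(A)=\lambda_A(S)-\lambda_A(Z_A)\ge\Lambda_1(A)+\Lambda_2(A)-\lambda_A(Z_A).
\end{equation}
An auxiliary noise $G$ has $\lambda_A(G)=0$. For $V=Z_j$ or $V=Z_j+G$,
\begin{equation}\label{eq:sdpi}
\Var(V)\,\lambda_A(V)\le\eta_j\Var(Z_j)\,\lambda_A(S_j).
\end{equation}
Consequently,
\begin{equation}\label{eq:avg}
\sum_{j\in\K_m}w_j\lambda_A(Z_j)\le\frac{\Lambda_m(A)}{\kappa_m},\qquad m=1,2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The future $T_i$ is a function of $(\Omega_i,S_i)$ and the noises after time $i$. Hence $\lambda_A(G)=0$ and $h(T_i|\Omega_{i+1})=h(T_i|\Omega_i,S_i)$. It follows that
\[
h(A_i,T_i|\Omega_i)-h(T_i|\Omega_{i+1})=h(Z_{A,i})+I(T_i;S_i|\Omega_i)-I(T_i;Z_{A,i}|\Omega_i).
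\]
Summed over $i$, the left side telescopes to $h(A^n|W)$. This gives the equality in \eqref{eq:pi}. The inequality holds because the components of $S_i$ are independent given $\Omega_i$.

Inequality \eqref{eq:sdpi} is the familiar Gaussian strong data processing inequality. The Gaussian variable $V_i-\eta_jS_{j,i}$ is independent of $(\Omega_i,S_i,T_i)$. If $\eta_j=0$, both sides of \eqref{eq:sdpi} vanish. Otherwise apply \eqref{eq:epi} to $\eta_jS_{j,i}$, with $U=(\Omega_i,T_i)$, $v=\Var(\eta_jS_j)=\eta_j\Var(Z_j)$ and $v+d=\Var(V)$. The two brackets are $-I(T_i;V_i|\Omega_i)$ and $-I(T_i;S_{j,i}|\Omega_i)$, and we sum over $i$. Finally, \eqref{eq:avg} follows from \eqref{eq:sdpi} and $w_j\eta_j\le1/\kappa_m$.
\end{IEEEproof}

The next lemma bounds the effect of replacing a noise on which $T$ depends by a fresh noise of a different variance. It is proved in the appendix.

\begin{lemma}\label{lem:single}
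Let $Z\sim\mathcal N(0,v)$, $v>0$, be independent of $(U,X)$, and let $T$ satisfy $I(T;X,Z|U)<\infty$. For every $s>0$,
\[
(v-s)\big[I(T;X+Z|U)-I(T;X+G_s|U)\big]\le v\,I(T;Z|U,X).
\]
\end{lemma}

It gives a comparison between any two observers, which takes the place of degradedness in our converses.

\begin{lemma}\label{lem:comp}
Let $A$ and $B$ be observers with levels $a\ne b$, and let $\omega\in\{W_2,W\}$. Then
\[
(b-a)\big[H_a(A|\omega)-H_a(B|\omega)\big]\le\Big(\sqrt{a\lambda_A(Z_A)}+\sqrt{b\lambda_A(Z_B)}\Big)^2 .
\]
\end{lemma}

\begin{IEEEproof}
Put $U_i=(\omega,B^{i-1})$. By the chain rule,
\[
h(A_i,T_i|U_i)-h(T_i|U_{i+1})=h(A_i|U_i)+I(T_i;B_i|U_i)-I(T_i;A_i|U_i).
\]
Summing over $i$ gives the Csisz\'ar--K\"orner identity in the form
\begin{equation}\label{eq:ck}
H_a(A|\omega)-H_a(B|\omega)=\sum_{i=1}^n\big[I(T_i;B_i|U_i)-I(T_i;A_i|U_i)\big].
\end{equation}
Any noise $Z$ at time $i$ is independent of $\Omega_i$, which determines $(U_i,X_i)$. Therefore
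\[
I(T_i;Z|U_i,X_i)=I(T_i,U_i,X_i;Z)\le I(T_i,\Omega_i;Z)=I(T_i;Z|\Omega_i).
\]
Take $p\in(0,1)$ and $s=a+p(b-a)$, and let $I_i=I(T_i;X_i+G_s|U_i)$. Two applications of Lemma~\ref{lem:single} give
\begin{align*}
p(b-a)\big[I_i-I(T_i;A_i|U_i)\big]&\le a\,I(T_i;Z_{A,i}|\Omega_i),\\
(1-p)(b-a)\big[I(T_i;B_i|U_i)-I_i\big]&\le b\,I(T_i;Z_{B,i}|\Omega_i).
\end{align*}
So $b-a$ times \eqref{eq:ck} is at most $a\lambda_A(Z_A)/p+b\lambda_A(Z_B)/(1-p)$. Take the infimum over $p$.
\end{IEEEproof}

Both leakages in Lemma~\ref{lem:comp} refer to the future of $A$ alone. We can therefore keep $A$ fixed, let $B$ run through a group, and use \eqref{eq:avg}. Since $(\sqrt x+\sqrt y)^2$ is concave and increasing in $(x,y)$, averages may be moved inside it.

\subsection{Proof of sufficiency in Theorem~\ref{thm:one}}

We begin with a reduction that holds for all group sizes. Fix $q\ge0$ and let $F_a(B)$ be the quantity in \eqref{eq:mono} with $\omega=W_2$. For a reliable sequence of codes, Fano's inequality and the power constraint give
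\begin{align*}
nR_1&\le I(W_1;Y_k^n|W_2)+o(n)=H_1(Y_k|W_2)-\tfrac n2\log2\pi e-\Pi(Y_k)+o(n),\\
nR_2&\le I(W_2;Y_l^n)+o(n)\le\tfrac n2\log2\pi e(P+N)-H_N(Y_l|W_2)+o(n).
\end{align*}
Define
\[
\Delta_q(R_1,R_2)=(q+1)\big(R_1-C_1(q)\big)+(q+N)\big(R_2-C_2(q)\big).
\]
The two bounds combine to $n\Delta_q\le\av{F_1(Y_k)-F_N(Y_l)}-(q+1)\bar\Pi+o(n)$. It is thus enough to prove, for every code and every $q\ge0$, that
\begin{equation}\label{eq:goal}
\av{F_1(Y_k)-F_N(Y_l)}\le(q+1)\bar\Pi .
\end{equation}
Indeed, \eqref{eq:goal} gives $\Delta_q\le0$ for all $q\ge0$. Choosing $q$ with $C_1(q)=R_1$ yields $0\le R_2\le C_2(q)$. Hence $q\le P$ and $(R_1,R_2)\in\Cno$.

Now suppose that $K_1=1$ or $\kappa_1=\infty$. Then a single strong receiver $k$ has all the weight, and $\eta_k=1/\kappa_1$. Condition \eqref{eq:main} forces $\eta_k<1$ and can be rewritten as
\[
d_1+d_2\le N-1,\qquad\text{where }\ d_1=\frac{\eta_k}{1-\eta_k},\quad d_2=\frac N{\kappa_2}.
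\]
Take $A=Y_k$ and $u=(1-\eta_k)\lambda_A(S_k)$. By Lemma~\ref{lem:leak},
\[
\lambda_A(Z_k)\le d_1u,\qquad N\av{\lambda_A(Z_l)}\le d_2\Lambda_2(A),\qquad u+\Lambda_2(A)\le\Pi(A)=\bar\Pi .
\]
Apply Lemma~\ref{lem:comp} with $B=Y_l$, average over $l$, and use the Cauchy--Schwarz inequality:
\begin{align*}
(N-1)\av{H_1(Y_k|W_2)-H_1(Y_l|W_2)}&\le\Big(\sqrt{d_1u}+\sqrt{d_2\Lambda_2(A)}\Big)^2\\
&\le(d_1+d_2)\big(u+\Lambda_2(A)\big)\le(N-1)\bar\Pi .
\end{align*}
Thus $\av{F_1(Y_k)-F_1(Y_l)}\le(q+1)\bar\Pi$. Since $F_1(Y_l)\le F_N(Y_l)$ by \eqref{eq:mono}, we obtain \eqref{eq:goal}.\hfill$\blacksquare$

\subsection{Proof of necessity in Theorem~\ref{thm:one}}

Suppose that \eqref{eq:main} fails. As in \cite{RPPW21}, we work with pairs of channel uses and send, in the second use, a linear function of the feedback from the first. Here this function is a small perturbation of superposition coding. Primes mark the second use.

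Let
\[
\Phi=\gamma_1\sum_kS_k+\frac{\gamma_2}N\sum_lS_l ,
\]
where $\gamma_m=0$ if $\kappa_m=\infty$. Then $\E[\Phi Z_j]=\gamma_m$ for $j\in\K_m$. With the convention $\infty\cdot0=0$,
\[
m_0:=\Var(\Phi|Z_k)=(\kappa_1-1)\gamma_1^2+\kappa_2\gamma_2^2/N .
\]
If $\kappa_1=1$, take $\gamma_1=1$ and $\gamma_2=0$, so that $m_0=0$. Otherwise take $\gamma_1=-1/(\kappa_1-1)$ and $\gamma_2=N/\kappa_2$. Then $m_0=\gamma_2-\gamma_1$, and this exceeds $N-1$ because \eqref{eq:main} fails. In either case we can fix a small $q\in(0,P)$ with
\begin{equation}\label{eq:gain}
\frac{(\gamma_2-\gamma_1)^2}{N-1}>(q+1)m_0 .
\end{equation}

Let $U,V,U',V'$ be independent zero-mean Gaussian variables, with $\Var(U)=P-q$ and $\Var(V)=\Var(V')=q$. Put
\[
x=\frac{(\gamma_2-\gamma_1)(q+1)}{N-1}-\gamma_1,\qquad
\Theta=\frac xqV+\Phi,\qquad
\Gamma=\Theta-\frac{x+\gamma_2}{P-q}\,U .
\]
For small $\delta>0$, the sender transmits
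\[
X=U+V,\qquad X'=U'+V'+\sqrt\delta\,\Gamma,
\]
with $\Var(U')=P-q-\delta\Var(\Gamma)$. Both uses have power $P$. Let $m_1=\Var(\Theta|V+Z_k)$ and $m_2=\Var(\Theta|V+Z_l)$. These do not depend on $k$, $l$ or $\delta$, and
\begin{equation}\label{eq:m12}
m_1-m_2=\frac{(x+\gamma_2)^2}{q+N}-\frac{(x+\gamma_1)^2}{q+1}=\frac{(\gamma_2-\gamma_1)^2}{N-1}.
\end{equation}

The pairs of uses form a memoryless broadcast channel without feedback, with input $(U,U',V,V')$. We use superposition coding~\cite{GK11} on it, with $(U,U')$ carrying $W_2$ and $(V,V')$ carrying $W_1$. The inequality $I(U,U';Y_k,Y_k')>I(U,U';Y_l,Y_l')$ holds at $\delta=0$, and hence for small $\delta$. So the strong receivers can decode $W_2$ first. Also $\Gamma$ is uncorrelated with each $Y_l$, so $Y_l$ and $Y_l'$ are independent. The following rates per channel use therefore lie in $\Cfb$:
\begin{align*}
R_1&=\tfrac12I(V,V';Y_k,Y_k'|U,U')=C_1(q)+\tfrac14\log\Big(1+\frac{\delta m_1}{q+1}\Big)-\tfrac14\log(1+\delta m_0),\\
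R_2&=\tfrac12I(U,U';Y_l,Y_l')=C_2(q)-\tfrac14\log\Big(1+\frac{\delta m_2}{q+N}\Big).
\end{align*}
By \eqref{eq:gain} and \eqref{eq:m12}, for small $\delta$,
\[
\Delta_q(R_1,R_2)=\frac\delta4\big[m_1-m_2-(q+1)m_0\big]+O(\delta^2)>0 .
\]
On the other hand $\Delta_q\le0$ throughout $\Cno$, because the derivative of $(q+1)C_1(r)+(q+N)C_2(r)$ with respect to $r$ has the sign of $q-r$. Hence $\Cfb\ne\Cno$.\hfill$\blacksquare$

\section{Several Strong Receivers and Noiseless Feedback}\label{sec:many}

A single strong receiver with a noiseless link has $\kappa_1=1$, and then feedback always helps. To treat complete noiseless feedback we must also average over the strong group. The preceding converse does not allow this, since its observer $A=Y_k$ changes with $k$. We use auxiliary observers instead.

\begin{theorem}\label{thm:many}
Let the group sizes be arbitrary, with $1<\kappa_1,\kappa_2<\infty$. Put $\alpha=1-\kappa_1^{-1/2}$ and $\beta=1-\kappa_2^{-1/2}$. Then $\Cfb=\Cno$ for every $P>0$ if either
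\begin{equation}\label{eq:large}
1-\frac{\sigma_1^2}{\sigma_2^2}\ge\frac1{\alpha^2}\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big)
\end{equation}
or
\begin{equation}\label{eq:small}
\frac{\sigma_1}{\sigma_2}\le\frac{\alpha\beta^2}5 .
\end{equation}
\end{theorem}

For comparison, the necessary condition \eqref{eq:main} reads
\[
1-\frac{\sigma_1^2}{\sigma_2^2}\ge\frac1{\kappa_1}+\frac1{\kappa_2}-\frac1{\kappa_1\kappa_2}.
\]
The right side of \eqref{eq:large} exceeds this right side by a factor of at most $1/[\alpha^2(1-1/\kappa_1)]$. The factor tends to one as $\kappa_1\to\infty$, uniformly in $\kappa_2$. Condition \eqref{eq:small} is much cruder, but it covers the smallest groups. Together with Theorem~\ref{thm:one}, these conditions answer the question of the introduction.

\begin{corollary}\label{cor}
Suppose that every receiver has a noiseless feedback link, and fix any $P>0$.
\begin{enumerate}
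\item If $K_1=1$ or $K_2=1$, feedback enlarges the capacity region for all $\sigma_1<\sigma_2$.
\item If $K_1,K_2\ge2$ and $\sigma_2\ge200\sigma_1$, it does not.
\item Let $K_1=K_2=K$ and $g=1-\sigma_1^2/\sigma_2^2$. Feedback enlarges the region if $K<(1+\sqrt{1-g})/g$, and it does not if $K\ge(1+\sqrt{2/g})^2$. Both bounds are asymptotic to $2/g$ as $g\to0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Here $\kappa_m=K_m$. In the first case \eqref{eq:main} fails. In the second, \eqref{eq:small} holds because $(1-2^{-1/2})^3>1/40$. The bounds in the third case are rearrangements of the failure of \eqref{eq:main} and of \eqref{eq:large}, respectively.
\end{IEEEproof}

Let $J_t$ be an observer of level $t$ whose noise is purely auxiliary. It represents an outsider who sends no feedback. The first step towards Theorem~\ref{thm:many} is to show that a code cannot disturb an outsider much more than it disturbs the strong group.

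\begin{lemma}\label{lem:out}
If $1<\kappa_1<\infty$ and $t\ge1$, then $\alpha^2\Pi(J_t)\le\bar\Pi$.
\end{lemma}

\begin{IEEEproof}
For every $t>0$, Lemma~\ref{lem:leak} gives
\begin{equation}\label{eq:J}
\Pi(J_t)=\lambda_{J_t}(S)\ge\Lambda_1(J_t)+\Lambda_2(J_t).
\end{equation}
By data processing, $\lambda_{J_t}(S)$ is nonincreasing in $t$. So it suffices to bound $\Pi(J_\alpha)$, where $0<\alpha<1$. Apply Lemma~\ref{lem:comp} with $A=J_\alpha$, $B=Y_k$ and $\omega=W$. With \eqref{eq:avg}, \eqref{eq:J} and $1/\kappa_1=(1-\alpha)^2$, this gives
\[
\av{H_\alpha(J_\alpha|W)-H_\alpha(Y_k|W)}\le\frac{\Pi(J_\alpha)}{\kappa_1(1-\alpha)}=(1-\alpha)\Pi(J_\alpha).
\]
By \eqref{eq:mono} with $q=0$, we have $H_\alpha(Y_k|W)-\frac n2\log2\pi e\alpha\le\Pi(Y_k)/\alpha$. Hence $\Pi(J_\alpha)-\bar\Pi/\alpha\le(1-\alpha)\Pi(J_\alpha)$, that is, $\alpha^2\Pi(J_\alpha)\le\bar\Pi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:many}]
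In each case we verify \eqref{eq:goal}.

\emph{Suppose that \eqref{eq:large} holds.} We compare both groups with one outsider at an intermediate level. Put $c=\alpha^2-1/\kappa_1$. Then \eqref{eq:large} says $c-\alpha^2/N\ge1/\kappa_2$, so $c>0$. The level $t=\alpha^2/c$ satisfies
\[
t-1=\frac1{c\kappa_1}>0,\qquad N-t\ge\frac N{c\kappa_2}>0 .
\]
Apply Lemma~\ref{lem:comp} with $A=J_t$ and $\omega=W_2$, first to $B=Y_k$ and then to $B=Y_l$. By \eqref{eq:avg},
\begin{align*}
\av{H_t(Y_k|W_2)-H_t(J_t|W_2)}&\le\frac{\Lambda_1(J_t)}{\kappa_1(t-1)}=c\,\Lambda_1(J_t),\\
\av{H_t(J_t|W_2)-H_t(Y_l|W_2)}&\le\frac{N\Lambda_2(J_t)}{\kappa_2(N-t)}\le c\,\Lambda_2(J_t).
\end{align*}
Add these, and use \eqref{eq:mono}, \eqref{eq:J} and $q+t\le(q+1)t$:
\[
\av{F_1(Y_k)-F_N(Y_l)}\le\av{F_t(Y_k)-F_t(Y_l)}\le(q+t)\,c\,\Pi(J_t)\le(q+1)\alpha^2\Pi(J_t).
\]
Lemma~\ref{lem:out} now gives \eqref{eq:goal}.

\emph{Suppose that \eqref{eq:small} holds.} Put $t=(1-\beta/2)^{-2}$, so that $1<t<4<N$. Let $\tilde Y_k$ be the observer of level $t$ obtained by adding auxiliary noise to $Y_k$. Let $z_k=\lambda_{\tilde Y_k}(Z_{\tilde Y_k})$ be the leakage of its own noise.

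We first bound $z_k$. By \eqref{eq:sdpi}, $tz_k\le\lambda_{\tilde Y_k}(S_k)$, so \eqref{eq:pi} gives
\[
\Pi(\tilde Y_k)\ge(t-1)z_k .
\]
For an upper bound take $b=2t/\beta$, for which $t/(b-t)=\sqrt t-1$. Apply Lemma~\ref{lem:comp} with $A=\tilde Y_k$, $B=J_b$ and $\omega=W$, then \eqref{eq:mono} with $q=0$, and then Lemma~\ref{lem:out}:
\begin{align*}
\Pi(\tilde Y_k)&\le H_t(J_b|W)-\frac n2\log2\pi et+\frac{tz_k}{b-t}\\
&\le\frac bt\,\Pi(J_b)+(\sqrt t-1)z_k\le\frac{2\bar\Pi}{\alpha^2\beta}+(\sqrt t-1)z_k .
\end{align*}
Since $t-\sqrt t=t\beta/2$, the two bounds together give
\begin{equation}\label{eq:own}
tz_k\le\frac{4\bar\Pi}{\alpha^2\beta^2}.
\end{equation}

Next we bound the leakage of the weak receivers' noises. Data processing gives $\lambda_{\tilde Y_k}(Z_l)\le\lambda_{Y_k}(Z_l)$. Also $\Lambda_2(Y_k)\le\Pi(Y_k)$, by \eqref{eq:pi} and \eqref{eq:sdpi}. Using \eqref{eq:avg} for each $k$, we get
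\begin{equation}\label{eq:weak}
\av{\lambda_{\tilde Y_k}(Z_l)}\le\bar\Pi/\kappa_2=(1-\beta)^2\,\bar\Pi .
\end{equation}

Now apply Lemma~\ref{lem:comp} with $A=\tilde Y_k$, $B=Y_l$ and $\omega=W_2$. By \eqref{eq:own} and \eqref{eq:weak},
\[
\av{H_t(\tilde Y_k|W_2)-H_t(Y_l|W_2)}\le\frac{y^2}{N-t}\,\bar\Pi,\qquad\text{where }\ y=\frac2{\alpha\beta}+(1-\beta)\sqrt N .
\]
Since $y\ge2$, we have $y^2+1\le(y+\frac12)^2$. By \eqref{eq:small},
\[
y+\frac12\le\frac5{2\alpha\beta}+(1-\beta)\sqrt N\le\Big(1-\frac\beta2\Big)\sqrt N=\sqrt{N/t}.
\]
Therefore $y^2/(N-t)\le1/t$. Finally, $F_1(Y_k)\le F_t(Y_k)\le F_t(\tilde Y_k)$ by \eqref{eq:mono} and data processing, and $F_t(Y_l)\le F_N(Y_l)$ by \eqref{eq:mono}. Hence
\[
\av{F_1(Y_k)-F_N(Y_l)}\le\av{F_t(\tilde Y_k)-F_t(Y_l)}\le\frac{q+t}t\,\bar\Pi\le(q+1)\bar\Pi,
\]
which is \eqref{eq:goal}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

On a GBC with independent noises, extra listeners for a message act much like noise on the feedback link. The two effects enter our conditions through one parameter per group, its effective size. As a result, the threshold behaviour found in \cite{PP15} can occur even when the sender sees every output exactly.

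We have not found the exact threshold when there are two or more strong receivers and all of them feed back. The gap is small for a large strong group but wide for small ones. For two receivers per group and noiseless links, we proved enlargement when $\sigma_2<2\sigma_1$ and no enlargement when $\sigma_2\ge200\sigma_1$. We conjecture that \eqref{eq:main} is sufficient for all group sizes.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:single}]
We use two standard results. The first is the Donsker--Varadhan formula,
\[
D(\nu\|\mu)=\sup_g\Big\{\int g\,d\nu-\log\int e^g\,d\mu\Big\},
\]
where $g$ ranges over bounded measurable functions. The second is Borell's reverse hypercontractivity~\cite{Borell82}. Let $\xi,\xi'$ be jointly Gaussian with correlation coefficient $r\ge0$, and let $\varphi$ be a positive function with bounded logarithm. If $p'<p<1$ and $r^2\le(1-p)/(1-p')$, then
\begin{equation}\label{eq:borell}
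\big\|\E[\varphi(\xi')|\xi]\big\|_{p'}\ge\|\varphi(\xi')\|_p .
\end{equation}
Here $\|V\|_p=(\E V^p)^{1/p}$ and $\|V\|_0=\exp\E\log V$. The passage from such an inequality to one between divergences is a known duality; see, for example, \cite{BN16}.

The case $s=v$ is trivial. Otherwise put $d=|v-s|$ and $\theta=d/v$, and write $\mathcal N_a$ for $\mathcal N(0,a)$. Fix values $U=u$ and $T=\tau$. Let $\mu$ be the law of $X$ given $U=u$, and let $\nu$ be the law of $(X,Z)$ given $(U,T)=(u,\tau)$. Define
\[
D_Z=D(\nu_{X+Z}\,\|\,\mu*\mathcal N_v),\qquad
D_G=D(\nu_X*\mathcal N_s\,\|\,\mu*\mathcal N_s),\qquad
\epsilon(x)=D(\nu_{Z|X=x}\,\|\,\mathcal N_v),
\]
and let $\epsilon=\E_\nu\,\epsilon(X)$. Averaged over $(u,\tau)$, the quantities $D_Z$, $D_G$ and $\epsilon$ become $I(T;X+Z|U)$, $I(T;X+G_s|U)$ and $I(T;Z|U,X)$. All three averages are finite. So it suffices to show that
\begin{equation}\label{eq:point}
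(v-s)(D_Z-D_G)\le v\epsilon .
\end{equation}
Given a bounded measurable $g$, let $f(y)=\log\E\,e^{g(y+G_d)}$, which is also bounded.

Suppose that $s<v$. For $\nu_X$-almost every $x$,
\[
\E_\nu[g(x+Z)|X=x]-\frac{\epsilon(x)}\theta\le\frac1\theta\log\E\,e^{\theta g(x+G_v)}\le\E f(x+G_s).
\]
The first step is the Donsker--Varadhan formula. The second is \eqref{eq:borell} with $\varphi=e^{g(x+\,\cdot\,)}$, $\xi=G_s$, $\xi'=G_s+G_d$, $p=\theta$ and $p'=0$, where $r^2=s/v=1-\theta$. Integrate over $x$, and subtract the two sides of
\[
\log\int e^g\,d(\mu*\mathcal N_v)=\log\int e^f\,d(\mu*\mathcal N_s)
\]
from the left and right ends, respectively. The right end is then at most $D_G$. Taking the supremum over $g$ gives $D_Z-\epsilon/\theta\le D_G$, which is \eqref{eq:point}.

Suppose that $s>v$. For $\nu_X$-almost every $x$,
\[
\E\,g(x+G_s)\le-\frac1\theta\log\E\,e^{-\theta f(x+G_v)}\le\E_\nu[f(x+Z)|X=x]+\frac{\epsilon(x)}\theta .
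\]
Now the first step is \eqref{eq:borell} with the same $\varphi$, $\xi=G_v$, $\xi'=G_v+G_d$, $p=0$ and $p'=-\theta$, where $r^2=v/s=1/(1+\theta)$. The second is the Donsker--Varadhan formula. Integrate over $x$, subtract $\log\int e^g\,d(\mu*\mathcal N_s)=\log\int e^f\,d(\mu*\mathcal N_v)$, and take the supremum over $g$. This gives $D_G\le D_Z+\epsilon/\theta$, which is again \eqref{eq:point}.
\end{IEEEproof}

\end{document}
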